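\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\Gpr}{\Gamma_{\mathrm{pr}}}
\newcommand{\Gpos}{\Gamma_{\mathrm{pos}}}
\newcommand{\Gobs}{\Gamma_{\mathrm{obs}}}
\newcommand{\hG}{\widehat G}
\newcommand{\tC}{\widetilde C}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
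\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\ind}{ind}

\title{Sharp posterior error bounds for posterior-driven model reduction in linear Gaussian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the inference of the initial condition of a linear time-invariant system from outputs with Gaussian noise, under a possibly singular Gaussian prior. Existing posterior error bounds for reduced models of this problem pass through the error of the forward model, and deteriorate as the noise decreases. We show that the posterior error is governed instead by the system driven by the \emph{posterior} covariance. If $\mathcal D_r$ is the least expected Kullback--Leibler error of a reduced model of order $r$, and $\mathcal E_r$ is the least squared error in approximating the sampled impulse response of that system, then $1-e^{-2\mathcal D_r}\le\mathcal E_r\le2\mathcal D_r$. For stable dynamics and arbitrary observation times, we prove $\mathcal D_r\le-\frac12\sum_{j>r}\log(1-\tau_j^2)$ whenever $\tau_{r+1}<1$, where $\tau_j$ are the posterior-driven Hankel singular values. This bound is attained. A version of it holds for a single reduced model at all noise levels and for all priors with finite second moments on a given subspace. We also prove a bound for unstable dynamics, and a converse for cycled assimilation with stable dynamics and an infinite sequence of equidistant observations. Finally, in every dimension $d\ge3$ there are problems for which order two gives an arbitrarily small error, while prior-driven balanced truncation of every order below $d$ gives an arbitrarily large one.
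\end{abstract}

\section{Introduction}

In a linear Gaussian inverse problem, an unknown $\p$ with a Gaussian prior is inferred from data $\m=G\p+\epsilon$ with Gaussian noise $\epsilon$. The best approximations of rank $r$ to the posterior are well understood: their error is an explicit function of the truncated eigenvalues of the prior-preconditioned Hessian \cite{Flath,Spantini}.

In the smoothing problem of data assimilation, $\p$ is the initial condition of a large dynamical system, and each evaluation of $G$ requires a simulation. One then wants an approximation of $G$ that is itself a dynamical system of small order. Several model order reduction (MOR) methods based on balanced truncation have been designed for this purpose \cite{KF,KQF,Qian}. K\"onig and Lie \cite{KL} gave the first posterior error bounds for such a method. They observed that a square root of the prior-preconditioned Hessian consists of samples of the impulse response of a \emph{prior-driven} system, whose input matrix is a square root of the prior covariance. They then combined an error bound for this impulse response with Lipschitz continuity of the posterior in the forward model.

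Any analysis of this kind requires the forward error to be small compared with the noise. The required order therefore increases when the noise decreases, when the prior widens, and when an unstable system is observed for longer. This raises two questions. How large must the order really be if only the posterior has to be accurate? Which system should be reduced to achieve it?

\subsection{Contributions}

First, we identify the system to be reduced. For given reduced dynamics, Theorem~\ref{thm:exact} gives the best initialization of the reduced state and the exact posterior error that results. This error is a function of the approximation error for the impulse response of the \emph{posterior-driven} system, whose input matrix is a square root of the posterior covariance. Consequently, optimal reduction for inference is equivalent to optimal least-squares reduction of this impulse response (Corollary~\ref{cor:equiv}). No condition on the dynamics, the observation times or the Gaussian prior is needed.

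Second, we prove an a priori bound in terms of the Hankel singular values (HSVs) $\tau_j$ of the posterior-driven system. For stable dynamics and $\tau_{r+1}<1$, Theorem~\ref{thm:main} provides a stable model of order at most $r$ with
\[
\Ex\,\KL(\text{posterior}\,\|\,\text{reduced posterior})\le-\frac12\sum_{j>r}\log(1-\tau_j^2),
\]
together with bounds for the mean and covariance. The observation times are arbitrary and enter through an explicit scaling of the system. No other constant appears. The optimal low-rank error of a static problem is a case of equality. The $\tau_j$ stay bounded as the noise tends to zero, and their limits give a bound for one model that holds at all noise levels and for non-Gaussian priors (Corollary~\ref{cor:uniform}). Theorem~\ref{thm:unstable} treats unstable dynamics.

Third, we prove lower bounds for equidistant observations (Theorem~\ref{thm:lower}). Suppose that a stable system is observed indefinitely and that the same reduced dynamics are used in every assimilation cycle. Then $\sum_{j>r}\tau_j^2$ determines the optimal total error, up to a factor $2$ in the order and a factor $2/(1-\tau_{2r+1}^2)$ in the error, provided that $\tau_{2r+1}<1$. For a single finite window, our lower bound loses a factor proportional to the number of observations.

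Fourth, we show that the improvement is in the reduced models and not only in the bounds. The posterior error of a fixed reduced model grows like the inverse noise variance unless an orthogonality condition holds (Proposition~\ref{prop:blowup}). Even with the best initialization, prior-driven balanced truncation can need order $d$ where order $2$ suffices (Theorem~\ref{thm:separation}).

The construction uses the observation times and the nonzero eigenpairs of the prior-preconditioned Hessian, but not the data. It is thus an offline computation, intended for models that are evaluated many times.

\subsection{Related literature}

Balanced truncation was adapted to Bayesian smoothing in \cite{Qian}, and extended to finite horizons in \cite{KF}. Prior-driven balanced truncation (PD-BT) was introduced in \cite{KQF}. The posterior error bounds of \cite{KL} for PD-BT and its time-limited variant (PD-TLBT) contain Lipschitz constants that grow with the signal-to-noise ratio, with reported values up to $10^{14}$. They also contain a sampling constant defined through the error of the reduced model itself. The same approach has been applied to static problems \cite{LSU}. General stability results such as \cite{Sprungk} also control the posterior by the forward error.

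That surrogates should be accurate where the posterior lives is an established principle. It underlies the posterior-based snapshots of \cite{CMW} and the recent nonlinear method of \cite{YiQian}. Giraldi et al.\ \cite{Giraldi} computed the posterior and the mutual information for linearly projected data. Parts (i) and (ii) of Theorem~\ref{thm:exact} are elementary consequences of those formulas. What we add there is the observation that reduced dynamics determine such a projection, and that the resulting loss is the reduction error of a specific dynamical system. We are not aware of earlier HSV bounds for the posterior that are uniform in the noise level.

On the system-theoretic side we use the matrix version \cite{Glover} of the theorem of Adamyan, Arov and Krein \cite{AAK}. Lemma~\ref{lem:hankel} refines it by a successive choice of weights. This idea comes from superoptimal approximation, in particular from Treil \cite{Treil}; see also \cite{PY96}, and \cite{PY94} for related inequalities when $r=0$. We include a proof because we have not found the statement in the form that we need.

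\subsection{Outline}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:exact} gives the exact error for general linear Gaussian problems, and Section~\ref{sec:bounds} contains the main results for smoothing problems. Section~\ref{sec:examples} presents two examples. We discuss balanced truncation and interpolation in Section~\ref{sec:discussion} and conclude in Section~\ref{sec:conclusion}. Appendix~\ref{app:aux} contains the auxiliary results, and Appendix~\ref{app:proofs} the proofs for Section~\ref{sec:exact}.

\subsection{Notation}

For a matrix $X$, we write $X^\dagger$ for the Moore--Penrose inverse, $\sigma_j(X)$ for the $j$th largest singular value, and $\norm{X}_p$ for the Schatten norm. Thus $\norm{X}_\infty$ is the spectral norm and $\norm{X}_F=\norm{X}_2$. The Loewner order is denoted by $\preceq$. Finite sequences are padded with zeros. For nonincreasing nonnegative sequences, $a\prec_wb$ means that $\sum_{i\le k}a_i\le\sum_{i\le k}b_i$ for every $k$. In that case
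\begin{equation}\label{eq:major}
\textstyle\sum_i\varphi(a_i)\le\sum_i\varphi(b_i)
\end{equation}
for every nondecreasing convex $\varphi$ on $[0,b_1]$ with $\varphi(0)=0$ \cite[Section II.3]{Bhatia}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Setting}

\begin{assumption}\label{ass}
The data are $\m=G\p+\epsilon$ with $G\in\R^{d_{\rm obs}\times d}$. The noise $\epsilon\sim\mathcal N(0,\Gobs)$ and the unknown $\p\sim\mathcal N(\mu_\pr,\Gpr)$ are independent, $\Gobs\succ0$, and $\Gpr=L_\pr L_\pr^\top$ with $L_\pr\in\R^{d\times s}$ of rank $s\ge1$.
\end{assumption}

Let $F:=\Gobs^{-1/2}GL_\pr$, so that $F^\top F$ is the prior-preconditioned Hessian. Put $\Sigma:=(I+F^\top F)^{-1}$ and $L_\pos:=L_\pr\Sigma^{1/2}$. The posterior $\pi(\cdot|\m)$ is Gaussian with
\begin{equation}\label{eq:post}
\mu_\pos=\mu_\pr+L_\pr\Sigma F^\top\Gobs^{-1/2}(\m-G\mu_\pr),\qquad \Gpos=L_\pos L_\pos^\top .
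\end{equation}
For $v\in\ran L_\pr$ we write $\norm{v}_\pos:=\norm{L_\pos^\dagger v}_2$, which measures $v$ in posterior standard deviations. Hats denote the quantities obtained by replacing $G$ with an approximation $\hG$. We measure the posterior error by
\[
D(\hG):=\Ex\,\KL\big(\pi(\cdot|\m)\,\|\,\widehat\pi(\cdot|\m)\big),
\]
where $\m$ is drawn from the exact model.

Only the directions that the data inform will matter, so we define
\begin{equation}\label{eq:Lstar}
L_*:=L_\pos F^\dagger F .
\end{equation}
The orthogonal projector $F^\dagger F$ commutes with $\Sigma$. Hence $L_*L_*^\top\preceq\Gpos$, with equality if $F$ is injective, and
\begin{equation}\label{eq:root}
\Gobs^{-1/2}GL_*=\Gobs^{-1/2}GL_\pos=F\Sigma^{1/2}.
\end{equation}

\subsection{Forward models from LTI systems}

In the \emph{smoothing problem}, the state of a linear time-invariant (LTI) system solves $\dot x=Ax$ with $x(0)=\p$. At times $0\le t_1<\dots<t_n$ one observes $\m_k=Cx(t_k)+\epsilon_k\in\R^{d_{\rm out}}$, with independent $\epsilon_k\sim\mathcal N(0,\Gamma_\epsilon)$ and $\Gamma_\epsilon\succ0$. Thus $G$ has block rows $Ce^{At_k}$, and $\Gobs=\diag(\Gamma_\epsilon,\dots,\Gamma_\epsilon)$. We put $\tC:=\Gamma_\epsilon^{-1/2}C$ and $q:=\min\{d_{\rm out},s\}$. We call $A$ \emph{stable} if its eigenvalues have negative real parts.

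A \emph{reduced model of order $r$} is a map
\begin{equation}\label{eq:rom}
\hG=O_rV_r^\top,\qquad O_r=\begin{bmatrix}C_re^{A_rt_1}\\ \vdots\\ C_re^{A_rt_n}\end{bmatrix},
\end{equation}
with arbitrary $A_r\in\R^{r\times r}$, $C_r\in\R^{d_{\rm out}\times r}$ and $V_r\in\R^{d\times r}$. We call $(A_r,C_r)$ the \emph{reduced dynamics} and $V_r$ the \emph{encoder}. For equidistant times we also consider \emph{discrete-time} reduced models, in which $O_r$ has block rows $C_r\Phi_r^{k-1}$. They include the models \eqref{eq:rom}.

All Petrov--Galerkin reduced models have the form \eqref{eq:rom}. PD-BT and PD-TLBT use the Gramians
\begin{equation}\label{eq:pdgram}
P=\int e^{At}\Gpr e^{A^\top t}\,dt,\qquad Q=\int e^{A^\top t}\tC^\top\tC e^{At}\,dt,
\end{equation}
taken over $[0,\infty)$ and over $[0,\mathcal T]$, respectively. The columns of $W_r$ and $V_r$ are biorthogonal right and left eigenvectors of $PQ$ for its $r$ largest eigenvalues, and $A_r=V_r^\top AW_r$, $C_r=CW_r$ \cite{KL,KQF}.

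\subsection{Hankel singular values}

A discrete-time system $(\Phi,B,C)$ is \emph{stable} if $\Phi$ has spectral radius less than one. Its HSVs are then the singular values of the infinite block Hankel matrix $[C\Phi^{i+j}B]_{i,j\ge0}$. Their squares are the eigenvalues of the product of the Gramians $\sum_j\Phi^jBB^\top(\Phi^\top)^j$ and $\sum_j(\Phi^\top)^jC^\top C\Phi^j$. In particular, they are nondecreasing functions of $BB^\top$.

\section{Exact errors of Gaussian posteriors}\label{sec:exact}

In this section $G$ is any linear map. We fix the left factor of $\hG=OV^\top$ and optimize over the right factor.

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{ass} hold, let $O\in\R^{d_{\rm obs}\times r}$, and let $\Pi$ be the orthogonal projector onto $\ran\Gobs^{-1/2}O$. Define
\begin{equation}\label{eq:opt}
\hG_*:=O\,(\Gobs^{-1/2}O)^\dagger\Gobs^{-1/2}G,\qquad E:=(I-\Pi)\Gobs^{-1/2}GL_*,\qquad e_i:=\sigma_i(E).
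\end{equation}
Then $e_1<1$, and the following statements hold.
\begin{enumerate}
\item[(i)] The optimal error is
\begin{equation}\label{eq:exact}
\min_{V\in\R^{d\times r}}D(OV^\top)=D(\hG_*)=-\frac12\sum_i\log(1-e_i^2).
\end{equation}
No approximate posterior that depends on $\m$ only through $O^\top\Gobs^{-1}\m$ has a smaller expected Kullback--Leibler error.
\item[(ii)] The posterior for $\hG_*$ satisfies
\begin{align*}
\widehat\Gamma_\pos&=L_\pos(I-E^\top E)^{-1}L_\pos^\top,\\
\mu_\pos-\widehat\mu_\pos&=L_\pos(I-E^\top E)^{-1}E^\top\Gobs^{-1/2}(\m-G\mu_\pos),
\end{align*}
and $\Ex\norm{\mu_\pos-\widehat\mu_\pos}_\pos^2=\sum_ie_i^2/(1-e_i^2)$.
\item[(iii)] Replace the prior, both in the exact and in the approximate problem, by any distribution with covariance $\preceq\Gpr$. Then $D(\hG_*)$ is at most the right-hand side of \eqref{eq:exact}.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. The significance of the theorem is that the forward error $G-\hG_*$ is weighted by $L_*$ instead of $L_\pr$. By \eqref{eq:root}, $\Gobs^{-1/2}GL_*$ is a contraction, however large $F$ may be. For small noise, the nonzero $e_i$ are close to the sines of the principal angles between $\ran F$ and $\ran\Pi$. An accurate posterior thus requires only a small \emph{relative} error in each informed direction. Moreover, $\widehat\Gamma_\pos\succeq\Gpos$, so the reduced posterior never understates the uncertainty.

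For comparison, the chain rule gives $D(\hG)\le\frac12\norm{F-\widehat F}_F^2$ for every $\hG$ when $\mu_\pr=0$; see \eqref{eq:chain}. This bound scales like the inverse noise variance. The next result shows that so does the error, unless the encoder is chosen by orthogonal projection.

\begin{proposition}\label{prop:blowup}
Let Assumption~\ref{ass} hold with $\mu_\pr=0$, and fix $\hG$. Let $D_\eta(\hG)$ be the error when $\Gobs$ is replaced by $\eta^2\Gobs$. With $F$ and $\widehat F$ taken at $\eta=1$,
\[
\lim_{\eta\to0}\eta^2D_\eta(\hG)=\tfrac12\norm{\widehat F\widehat F^\dagger F-\widehat F}_F^2 .
\]
\end{proposition}

The model produced by PD-BT does not depend on $\eta$. Its error therefore grows like $\eta^{-2}$ unless $\widehat F^\top(F-\widehat F)=0$. Multiplying $\Gpr$ by $\eta^{-2}$ has the same effect.

\section{Posterior error bounds for posterior-driven reduction}\label{sec:bounds}

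We return to the smoothing problem. From now on, reduced dynamics are paired with the encoder in \eqref{eq:opt} unless stated otherwise. It can be computed with $r$ adjoint solves of the full model.

The block rows of $\Gobs^{-1/2}GL_*$ are the values at $t_1,\dots,t_n$ of
\[
h(t):=\tC e^{At}L_* ,
\]
which is the impulse response of $\dot x=Ax+L_*u$, $y=\tC x$. This is the connection found in \cite{KL}, with the posterior in place of the prior. Let $\mathcal D_r$ be the infimum of $D$ over all reduced models \eqref{eq:rom}, and let
\[
\mathcal E_r:=\inf\Big\{\sum_{k=1}^n\norm{h(t_k)-C'e^{A't_k}B'}_F^2:\ A'\in\R^{r\times r},\ B'\in\R^{r\times s},\ C'\in\R^{d_{\rm out}\times r}\Big\}.
\]

\begin{corollary}\label{cor:equiv}
For every smoothing problem and every $r$, we have $1-e^{-2\mathcal D_r}\le\mathcal E_r\le2\mathcal D_r$.
\end{corollary}

\begin{proof}
For $A'=A_r$ and $C'=\Gamma_\epsilon^{-1/2}C_r$, the minimum over $B'$ is $\norm{E}_F^2$. Since $1-\sum_ie_i^2\le\prod_i(1-e_i^2)\le\exp(-\sum_ie_i^2)$, equation \eqref{eq:exact} gives
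\begin{equation}\label{eq:twosided}
1-e^{-2D(\hG_*)}\le\norm{E}_F^2\le2D(\hG_*).
\end{equation}
Take the infimum over $(A_r,C_r)$.
\end{proof}

\subsection{Stable dynamics}

Let $A$ be stable. Fix any $\alpha>0$, which sets a time scale, and define
\begin{equation}\label{eq:cayley}
\Phi:=\Phi_\alpha(A):=(\alpha I+A)(\alpha I-A)^{-1},\qquad
\kappa:=\Big\lVert\big[e^{-\alpha|t_k-t_l|}\big]_{k,l=1}^n\Big\rVert_\infty .
\end{equation}
The number $\kappa$ depends only on $\alpha$ and the observation times. If consecutive times differ by at least $\Delta$, then bounding the row sums gives $\kappa\le\coth(\alpha\Delta/2)$.

The \emph{posterior-driven HSVs} $\tau_1\ge\tau_2\ge\cdots$ are the HSVs of the stable discrete-time system
\begin{equation}\label{eq:system}
\big(\Phi,\ e^{At_1}L_*,\ \sqrt\kappa\,\tC\big).
\end{equation}
Since $L_*L_*^\top\preceq\Gpr$, they never exceed the HSVs of the same system driven by $L_\pr$. For equidistant times with step $\Delta$, one may use $\Phi=e^{A\Delta}$ and $\kappa=1$ instead of \eqref{eq:cayley}. Proposition~\ref{prop:approx}, Theorem~\ref{thm:main} and Corollary~\ref{cor:uniform} then hold with discrete-time reduced models.

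\begin{proposition}\label{prop:approx}
Let $A$ be stable, let $L\in\R^{d\times s}$, and let $\sigma_j$ be the HSVs of $(\Phi,e^{At_1}L,\sqrt\kappa\,\tC)$. For every $r$ there are stable reduced dynamics $(A_r,C_r)$ of order at most $r$, and a matrix $Z$, such that $X:=\Gobs^{-1/2}(GL-O_rZ)$ satisfies
\[
\big(\sigma_i(X)^2\big)_i\prec_w(\sigma_{r+1}^2,\dots,\sigma_{r+q}^2).
\]
The same holds with $(I-\Pi)\Gobs^{-1/2}GL$ in place of $X$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:hankel} to $g_j=\sqrt\kappa\,\tC\Phi^je^{At_1}L$. This yields a stable system of order at most $r$ with coefficients $\widehat g_j=\widehat C\widehat\Phi^j\widehat B$. Put
\[
A_r:=\alpha(\widehat\Phi-I)(\widehat\Phi+I)^{-1},\qquad C_r:=\kappa^{-1/2}\Gamma_\epsilon^{1/2}\widehat C,\qquad Z:=e^{-A_rt_1}\widehat B .
\]
Then $A_r$ is stable and $\Phi_\alpha(A_r)=\widehat\Phi$. Apply Lemma~\ref{lem:sampling} at the times $t_k-t_1$ to the system with matrix $\diag(A,A_r)$ and output matrix $[\tC,\,-\kappa^{-1/2}\widehat C]$. For $v\in\R^s$ and the initial state $(e^{At_1}Lv,\widehat Bv)$, it gives $\norm{Xv}_2^2\le\sum_j\norm{(g_j-\widehat g_j)v}_2^2$. Hence
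\begin{equation}\label{eq:gram}
X^\top X\preceq\sum_{j\ge0}(g_j-\widehat g_j)^\top(g_j-\widehat g_j),
\end{equation}
and the first claim follows from Lemma~\ref{lem:hankel}. The second follows from $(I-\Pi)\Gobs^{-1/2}GL=(I-\Pi)X$.

In the equidistant variant, take $\Phi_r=\widehat\Phi$ and $Z=\widehat B$. The block rows of $X$ are then $g_j-\widehat g_j$ for $0\le j<n$, so \eqref{eq:gram} is immediate.
\end{proof}

\begin{theorem}[Posterior-driven error bound]\label{thm:main}
Consider a smoothing problem with stable $A$, and suppose that $\tau_{r+1}<1$. There is a stable reduced model $\hG$ of order at most $r$ such that
\begin{equation}\label{eq:main}
D(\hG)\le-\frac12\sum_{j=r+1}^{r+q}\log(1-\tau_j^2).
\end{equation}
With $\beta_j:=\tau_j^2/(1-\tau_j^2)$, its posterior covariance satisfies, for $1\le p\le\infty$,
\[
\Gpos\preceq\widehat\Gamma_\pos\preceq(1+\beta_{r+1})\Gpos,\qquad
\norm{\widehat\Gamma_\pos-\Gpos}_p\le\norm{\Gpos}_\infty\norm{(\beta_{r+1},\dots,\beta_{r+q})}_p .
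\]
Its posterior mean satisfies $\Ex\norm{\mu_\pos-\widehat\mu_\pos}_\pos^2\le\sum_{j=r+1}^{r+q}\beta_j$ and, for every $\m$,
\[
\norm{\mu_\pos-\widehat\mu_\pos}_\pos\le\frac{\tau_{r+1}}{1-\tau_{r+1}^2}\,\norm{\Gobs^{-1/2}(\m-G\mu_\pos)}_2 .
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:approx} with $L=L_*$ gives dynamics for which $(e_i^2)\prec_w(\tau_{r+1}^2,\dots,\tau_{r+q}^2)$. In particular, $e_1\le\tau_{r+1}$. Now use parts (i) and (ii) of Theorem~\ref{thm:exact}, together with \eqref{eq:major} for $\varphi(x)=-\log(1-x)$ and for $\varphi(x)=(x/(1-x))^p$, $p<\infty$.
\end{proof}

The covariance error is of second order in the truncated HSVs. If there is one output, or if the prior has rank one, then only $\tau_{r+1}$ appears.

\begin{remark}[Sharpness]
Let $n=1$ and $A=-\alpha I$. Since $C$ is arbitrary, every linear Gaussian inverse problem has this form. Here $\Phi=0$ and $\kappa=1$, so \eqref{eq:root} gives $\tau_j^2=\delta_j^2/(1+\delta_j^2)$ with $\delta_j=\sigma_j(F)$. For any orthogonal projector $\Pi$ of rank at most $r$, we have $\det(I+F^\top\Pi F)\le\prod_{j\le r}(1+\delta_j^2)$. By \eqref{eq:exact} and \eqref{eq:key}, every model of order $r$ therefore has
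\[
D\ge\frac12\sum_{j>r}\log(1+\delta_j^2)=-\frac12\sum_{j=r+1}^{r+q}\log(1-\tau_j^2).
\]
Thus \eqref{eq:main} is attained for every finite nonincreasing sequence of HSVs in $[0,1)$, and in this case it reduces to the optimal low-rank error \cite{Giraldi,Spantini}.
\end{remark}

Let $\overline\tau_j$ be the HSVs of \eqref{eq:system} with $L_*$ replaced by $L_\infty:=L_\pr((F^\top F)^\dagger)^{1/2}$. Multiplying $\Gpr$ by $c^2$, or $\Gamma_\epsilon$ by $c^{-2}$, has the same effect on the HSVs as replacing $L_*L_*^\top$ by
\[
L_\pr\,c^2F^\dagger F(I+c^2F^\top F)^{-1}L_\pr^\top .
\]
This matrix increases to $L_\infty L_\infty^\top$ as $c\to\infty$. Hence $\tau_j$ increases to the finite limit $\overline\tau_j$.

\begin{corollary}[One model for all noise levels and priors]\label{cor:uniform}
Let $A$ be stable and $\overline\tau_{r+1}<1$. There is a single stable reduced model $\hG$ of order at most $r$ such that
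\[
D(\hG)\le-\frac12\sum_{j=r+1}^{r+q}\log(1-\overline\tau_j^{\,2})
\]
for every noise covariance $\eta^2\Gamma_\epsilon$, $\eta>0$, and for every prior with finite second moments whose covariance has range in $\ran\Gpr$.
\end{corollary}

\begin{proof}
Take the dynamics from Proposition~\ref{prop:approx} with $L=L_\infty$, and put $\overline E:=(I-\Pi)\Gobs^{-1/2}GL_\infty$. Neither $\Pi$ nor $\hG_*$ depends on $\eta$ or on the prior. The covariance of the prior is $\preceq\lambda\Gpr$ for some $\lambda>0$, so by Theorem~\ref{thm:exact}(iii) we may assume that the prior is Gaussian with covariance $\lambda\Gpr$. This replaces $F$ by $cF$ with $c=\sqrt\lambda/\eta$, and then
\[
EE^\top=(I-\Pi)\,c^2F(I+c^2F^\top F)^{-1}F^\top(I-\Pi)\preceq(I-\Pi)FF^\dagger(I-\Pi)=\overline E\,\overline E^\top .
\]
The claim follows from \eqref{eq:exact} and \eqref{eq:major}.
\end{proof}

\begin{remark}[Frequent observations]
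The HSVs defined by \eqref{eq:cayley} also stay bounded when equidistant observations fill a fixed interval $[t_1,T]$. As $\Delta\to0$, the matrix $\Delta F^\top F$ converges to $M:=\int_{t_1}^TL_\pr^\top e^{A^\top t}\tC^\top\tC e^{At}L_\pr\,dt$, and it has the same kernel as $M$ for small $\Delta$. Therefore $\coth(\alpha\Delta/2)L_\infty L_\infty^\top\to(2/\alpha)L_\pr M^\dagger L_\pr^\top$. The growth of $\kappa$ is cancelled by the contraction of the posterior.
\end{remark}

\subsection{Unstable dynamics}

For general $A$, choose real coordinates in which $A=\diag(A_-,A_0,A_+)$, where $A_-$ and $-A_+$ are stable and $A_0\in\R^{d_0\times d_0}$ has purely imaginary spectrum. Partition the columns of $\tC$ and the rows of $L_*$ accordingly. We drive the stable part forward from the first observation, and the unstable part backward from the last. With $\kappa$ from \eqref{eq:cayley}, let $\tau_j^-$ and $\tau_j^+$ be the HSVs of
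\[
\big(\Phi_\alpha(A_-),\,e^{A_-t_1}L_-,\,\sqrt\kappa\,\tC_-\big)\qquad\text{and}\qquad\big(\Phi_\alpha(-A_+),\,e^{A_+t_n}L_+,\,\sqrt\kappa\,\tC_+\big).
\]

\begin{theorem}\label{thm:unstable}
Let $r_-,r_+\ge0$ and $\varepsilon_\pm^2:=\sum_{j=r_\pm+1}^{r_\pm+q}(\tau_j^\pm)^2$. If $\varepsilon_-+\varepsilon_+<1$, then there is a reduced model of order at most $r_-+d_0+r_+$ with
\[
D(\hG)\le-\tfrac12\log\big(1-(\varepsilon_-+\varepsilon_+)^2\big).
\]
\end{theorem}

\begin{proof}
Write $h=h_-+h_0+h_+$ according to the splitting. Proposition~\ref{prop:approx} gives stable dynamics $(\widehat A_-,\widehat C_-)$ that approximate the samples of $h_-$ with Frobenius error at most $\varepsilon_-$. Next,
\[
h_+(t_k)=\tC_+e^{-A_+(t_n-t_k)}\,e^{A_+t_n}L_+ ,
\]
and the reversed times $t_n-t_k$ have the same $\kappa$. The proposition therefore gives stable dynamics $(\widehat A_+,\widehat C_+)$ that approximate these samples, in reversed time, with error at most $\varepsilon_+$.

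Take $A_r=\diag(\widehat A_-,A_0,-\widehat A_+)$ and $C_r=[\widehat C_-,\Gamma_\epsilon^{1/2}\tC_0,\widehat C_+]$. Then $\ran\Pi$ contains the columns of both approximants and of the sampled $h_0$. Hence $\norm{E}_F\le\varepsilon_-+\varepsilon_+$, and \eqref{eq:twosided} applies.
\end{proof}

The two input matrices are controlled by the posterior covariances of $x(t_1)$ and $x(t_n)$. Suppose that the times are equidistant, that $(C,e^{A\Delta})$ is observable, and that $n\ge d$. These covariances are then bounded by the error covariances of the least-squares estimators based on the first and the last $d$ observations. Hence the $\tau_j^\pm$ are bounded independently of the prior, the noise level and $n$. In contrast, the time-limited Gramians \eqref{eq:pdgram} of a minimal unstable system grow exponentially with the horizon.

\subsection{Lower bounds}

Let $t_k=k\Delta$ for $k\ge0$, with observations at $k\ge1$. In this subsection we use $\Phi=e^{A\Delta}$, $\kappa=1$ and discrete-time reduced models. The Hankel matrix of \eqref{eq:system} is then $H=[h(t_{i+j+1})]_{i,j\ge0}$. Let $H_\ell$ be its leading section with $\ell\times\ell$ blocks.

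The block columns of $H$ have a statistical meaning. Let $A$ be stable and $n=\infty$. In \emph{cycle} $j\ge0$, the unknown is $x(t_j)$, its prior is its law given $\m_1,\dots,\m_j$, and the data are $\m_{j+1},\m_{j+2},\dots$. All cycles have the same forward model $G$, so it is natural to use the same stable reduced dynamics in each. Let $D_j$ be the error in cycle $j$ with the optimal encoder. Let $\mathcal S_r$ be the infimum of $\sum_{j\ge0}D_j$ over stable dynamics of order at most $r$.

The infinite data sequence causes no difficulty. The columns of $\Gobs^{-1/2}G$ and $\Gobs^{-1/2}O_r$ span a finite-dimensional subspace of $\ell^2$. Both posteriors depend only on the components of the whitened data in this subspace, and Theorem~\ref{thm:exact} applies to these components.

\begin{theorem}\label{thm:lower}
Let $t_k=k\Delta$.
\begin{enumerate}
\item[(i)] For any $A$ and finite $n\ge2\ell-1$, every reduced model of order $r$, with any encoder, satisfies $D(\hG)\ge\frac1{2\ell}\sum_{j>r}\sigma_j(H_\ell)^2$.
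\item[(ii)] Let $A$ be stable and $n=\infty$. Then $\mathcal S_r\ge\frac12\sum_{j>r}\tau_j^2$. If $\tau_{2r+1}<1$, then also
\[
\mathcal S_{2r}\le\frac1{1-\tau_{2r+1}^2}\sum_{j>r}\tau_j^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The block rows of $\Pi\Gobs^{-1/2}GL_*$ have the form $C'\Phi_r^{k-1}B'$, so they generate a Hankel section $\widehat H_\ell$ of rank at most $r$. Each block of $E$ occurs at most $\ell$ times in $H_\ell-\widehat H_\ell$. Now use the Eckart--Young theorem, \eqref{eq:exact} and \eqref{eq:twosided}.

(ii) The posterior covariance in cycle $j$ is $\Phi^j\Gpos(\Phi^\top)^j$. The matrix $G\Phi^j$ is $G$ without its first $j$ block rows. By \eqref{eq:root}, the numbers $e_i$ in cycle $j$ are therefore the singular values of the $j$th block column $E_j$ of $(I-\Pi)H$. Since $\rank\Pi\le r$,
\[
2\sum_jD_j\ge\sum_j\norm{E_j}_F^2=\norm{(I-\Pi)H}_F^2\ge\sum_{j>r}\tau_j^2 .
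\]

For the upper bound, Theorem~\ref{thm:aak} gives a stable system of order at most $2r$ whose Hankel matrix $\widehat H$ satisfies $\norm{H-\widehat H}_\infty\le\tau_{2r+1}$. For the corresponding dynamics, $(I-\Pi)\widehat H=0$. Hence $\sigma_j((I-\Pi)H)\le\min\{\tau_j,\tau_{2r+1}\}$, and
\[
\norm{(I-\Pi)H}_F^2\le2r\tau_{2r+1}^2+\sum_{j>2r}\tau_j^2\le2\sum_{j>r}\tau_j^2 .
\]
Finally, $\norm{E_j}_\infty\le\tau_{2r+1}$ and $-\log(1-x)\le x/(1-x)$ give $2D_j\le\norm{E_j}_F^2/(1-\tau_{2r+1}^2)$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Failure of prior-driven balancing}

Proposition~\ref{prop:blowup} exposes a defect of the PD-BT encoder. The next result shows that replacing the encoder is not enough.

\begin{theorem}\label{thm:separation}
Fix $d\ge3$, the observation times, a horizon $\mathcal T>0$, and numbers $\delta,M>0$. There is a smoothing problem with symmetric stable $A\in\R^{d\times d}$, two outputs and a prior of rank two, such that:
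\begin{enumerate}
\item[(i)] one reduced model of order $2$ has $D\le\delta$ for every noise covariance $\eta^2\Gamma_\epsilon$, $\eta>0$;
\item[(ii)] at $\eta=1$, the dynamics obtained by PD-BT or PD-TLBT of any order $r<d$ give $D\ge M$ with every encoder.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\theta,\beta,\gamma>0$, put $b=(1,\theta,\dots,\theta)^\top\in\R^{d-1}$ and
\[
A=-\diag(1,2,\dots,d-1,1),\qquad C=\begin{bmatrix}b^\top&0\\0&1\end{bmatrix},\qquad L_\pr=\begin{bmatrix}\beta b&0\\0&\gamma\end{bmatrix},\qquad\Gamma_\epsilon=I .
\]
Let $u=(e^{-t_k})_k$ and $v=(\sum_{i=2}^{d-1}e^{-it_k})_k$, so that $0\le v\le(d-2)u$ entrywise. The first column of $F$ is $\beta(u+\theta^2v)$, supported on the first output. The second is $\gamma u$, supported on the second output.

(i) Take $A_r=-I_2$ and $C_r=I_2$. The second column of $F$ lies in $\ran\Pi$. The first has norm at least $\beta\norm{u}_2$ and distance at most $\beta\theta^2\norm{v}_2$ from $\ran\Pi$. Since $F^\top F$ is diagonal, $\norm{E}_F\le\theta^2(d-2)$. This holds for all $\beta$, $\gamma$ and $\eta$. By \eqref{eq:twosided}, we can fix $\theta$ so small that $D\le\delta$.

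(ii) Fix $\gamma$ with $\frac12\log(1+\gamma^2\norm{u}_2^2)\ge M$. On either time interval, the Gramians \eqref{eq:pdgram} have the form $P=\diag(\beta^2P_1,\gamma^2\rho)$ and $Q=\diag(P_1,\rho)$, where $\rho>0$ and $P_1$ do not depend on $\beta$. We have $P_1\succ0$, because the functions $e^{-t},\dots,e^{-(d-1)t}$ are linearly independent and $b$ has no zero entry.

For large $\beta$, the number $\gamma^2\rho^2$ is thus strictly the smallest eigenvalue of $PQ$. For $r<d$, the last row of $W_r$ then vanishes, and so does the second row of $C_r$. Hence $\Pi$ annihilates the second column of $F$, and $e_1^2\ge\gamma^2\norm{u}_2^2/(1+\gamma^2\norm{u}_2^2)$. Now \eqref{eq:exact} gives $D\ge M$.
\end{proof}

PD-BT spends all its states on details of the first output, which are large in absolute terms but negligible in relative terms. Theorem~\ref{thm:main} detects the correct order. Indeed, $L_*$ is obtained from $L_\pr$ by replacing $\beta$ and $\gamma$ with numbers at most $1/\norm{u}_2$. The posterior-driven Hankel matrix is thus within $O(\theta^2)$ of a matrix of rank two, and $\tau_3=O(\theta^2)$ uniformly in $\beta$ and $\gamma$.

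\subsection{An unstable system}

Let $A=\diag(\lambda_1,\dots,\lambda_d)$ with $d\ge2$ and $\lambda_1>\dots>\lambda_d>0$. Let $C=L_\pr^\top=(1,\dots,1)$, $\Gamma_\epsilon=1$ and $t_k=k$. Then $F$ has entries $\sum_ie^{\lambda_ik}$. Its angle with the vector $(e^{\lambda_1k})_k$ is $O(e^{-(\lambda_1-\lambda_2)n})$. By Theorem~\ref{thm:exact}, the model of order one with $A_r=\lambda_1$ and $C_r=1$ has
\[
D=O\big(e^{-2(\lambda_1-\lambda_2)n}\big)\qquad\text{as }n\to\infty .
\]

On the other hand, the $d\times d$ Hankel matrix of the last $2d-1$ entries of $F$ equals $Y\diag(e^{\lambda_i(n-2d+2)})Y^\top$, with a fixed invertible Vandermonde matrix $Y$. Its smallest singular value is at least a constant times $e^{\lambda_dn}$. Every model of order less than $d$ therefore has $\norm{F-\widehat F}_F\ge ce^{\lambda_dn}$, with $c>0$ independent of $n$. For long windows the forward error of every reduction diverges, although one state reproduces the posterior to exponential accuracy.

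\section{Discussion of further system-theoretic MOR methods}\label{sec:discussion}

\paragraph{Posterior-driven balanced truncation.}
The model in Theorem~\ref{thm:main} comes from a weighted Hankel-norm approximation. Standard balanced truncation of a minimal realization of \eqref{eq:system} is simpler to compute. If $\tau_r>\tau_{r+1}$, it gives a stable system whose transfer function has error at most $b:=2\sum_{j>r}\tau_j$ on the unit circle \cite{HP}. This error has rank at most $q$ at each point. By Parseval's identity, the eigenvalues of the right-hand side of \eqref{eq:gram} are weakly majorized by $q$ copies of $b^2$.

If $b<1$, all conclusions of Theorem~\ref{thm:main} therefore hold for this model, with each of $\tau_{r+1},\dots,\tau_{r+q}$ replaced by $b$. In particular, $D\le-\frac q2\log(1-b^2)$. Compared with PD-BT, one balances \eqref{eq:system} instead of the prior-driven system, and then recomputes the encoder.

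\paragraph{Interpolatory methods.}
The development of interpolatory methods for posterior approximation was proposed in \cite{KL}. Locally optimal models do satisfy interpolation conditions. Let $F_k$ and $\widehat F_k$ be the block rows of $F$ and $\widehat F$, and put $R(\lambda):=\sum_ke^{\lambda t_k}(F_k-\widehat F_k)$. This is the Laplace transform at $-\lambda$ of the sampled error of the prior-driven impulse response.

\begin{proposition}\label{prop:interp}
Let $(A_r,C_r)$ be a local minimizer of $D(\hG_*)$. Suppose that $O_r$ has rank $r$ and that $A_r$ has distinct eigenvalues $\lambda_i$. Write $\widehat F_k=\sum_ie^{\lambda_it_k}c_ib_i^\top$ by diagonalizing $A_r$, and let $\widehat\Sigma=(I+\widehat F^\top\widehat F)^{-1}$. Then, for every $i$,
\[
c_i^\top R(\lambda_i)=0,\qquad R(\lambda_i)\widehat\Sigma b_i=0,\qquad c_i^\top R'(\lambda_i)\widehat\Sigma b_i=0 .
\]
\end{proposition}

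\begin{proof}
Put $U=\Gobs^{-1/2}O_r$ and $Z=U^\dagger F$, so that $\widehat F=\Pi F=UZ$. The first condition is $U^\top(F-\widehat F)=0$. By \eqref{eq:exact} and \eqref{eq:key}, the function $J=\log\det(I+F^\top\Pi F)$ is stationary. The differential $d\Pi$ is $(I-\Pi)\,dU\,U^\dagger$ plus its transpose, so
\[
dJ=2\tr\big(\widehat\Sigma(F-\widehat F)^\top dU\,Z\big)=2\sum_i\big(dc_i^\top R(\lambda_i)\widehat\Sigma b_i+d\lambda_i\,c_i^\top R'(\lambda_i)\widehat\Sigma b_i\big).
\]
The variations $dc_i$ and $d\lambda_i$ are arbitrary up to conjugate symmetry, which gives the other two conditions.
\end{proof}

These are the bitangential Hermite conditions of $\mathcal H_2$-optimal reduction \cite{GAB} for the sampled response, with one change. The right tangential directions are multiplied by the reduced posterior covariance $\widehat\Sigma$.

\section{Conclusion}\label{sec:conclusion}

For Bayesian smoothing with linear dynamics and Gaussian noise, the accuracy that a reduced model can achieve is determined by the posterior-driven system. For stable dynamics, its truncated Hankel singular values give a sharp bound on the posterior error as soon as they are below one. They remain bounded for vanishing noise and for frequent observations. Reduction of the prior-driven system can be arbitrarily worse.

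For a single window, Corollary~\ref{cor:equiv} is two-sided, but our bounds in terms of singular values do not match in general. Closing this gap remains open. It would also be of interest to treat model error, and to reduce the offline cost by using approximate Hessian eigenpairs.

\appendix
\section{Auxiliary results}\label{app:aux}

The first lemma replaces arbitrary observation times by the Cayley transform.

\begin{lemma}\label{lem:sampling}
Let $A$ be stable, let $0\le t_1<\dots<t_n$, and let $\Phi$ and $\kappa$ be as in \eqref{eq:cayley}. Then, for all $C$ and $x$,
\[
\sum_{k=1}^n\norm{Ce^{At_k}x}_2^2\le\kappa\sum_{j\ge0}\norm{C\Phi^jx}_2^2 .
\]
\end{lemma}

\begin{proof}
Let $f(t)=Ce^{At}x$ and $v=\alpha f-f'$. Then $f(t_k)=\int_{t_k}^\infty e^{-\alpha(t-t_k)}v(t)\,dt$. The functions $e^{-\alpha(t-t_k)}\mathbf 1_{t>t_k}$ have Gram matrix $(2\alpha)^{-1}[e^{-\alpha|t_k-t_l|}]_{k,l}$ in $L^2(0,\infty)$. Hence
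\[
\sum_k\norm{f(t_k)}_2^2\le\frac\kappa{2\alpha}\int_0^\infty\norm{v(t)}_2^2\,dt=\kappa\,x^\top Qx,
\]
where $-2\alpha(A^\top Q+QA)=(\alpha I-A)^\top C^\top C(\alpha I-A)$. The left-hand side of this Lyapunov equation equals
\[
(\alpha I-A)^\top Q(\alpha I-A)-(\alpha I+A)^\top Q(\alpha I+A).
\]
Thus $Q-\Phi^\top Q\Phi=C^\top C$, and $Q=\sum_j(\Phi^\top)^jC^\top C\Phi^j$.
\end{proof}

We now work on the unit circle $\T$ with normalized Lebesgue measure. Let $H^2$ be the Hardy space of $\mathbb C^s$-valued functions, and let $P_+$ and $P_-$ project onto the nonnegative and negative Fourier coefficients. For a bounded matrix function $\psi$, the Hankel and Toeplitz operators are $H_\psi x=P_-(\psi x)$ and $T_\psi x=P_+(\psi x)$ for $x\in H^2$. Let $\mathcal R$ be the class of rational matrix functions with real coefficients and without poles on $\T$. For a stable system with coefficients $g_j=C\Phi^jB$, the function $g(\zeta)=\sum_{j\ge0}g_j\zeta^{-j-1}$ lies in $\mathcal R$, and $H_g$ has the matrix $[g_{i+j}]$.

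We use three classical facts. The first is the realization theorem: a real square-summable sequence whose block Hankel matrix has rank at most $r$ is the coefficient sequence of a real stable system of order at most $r$ \cite[Chapter 4]{Antoulas}. The second is spectral factorization: if $W\in\mathcal R$ is positive definite on $\T$, then $W=w^*w$ on $\T$, where $w,w^{-1}\in\mathcal R$ are analytic on the closed unit disc \cite{Youla}. The third is the following theorem.

\begin{theorem}[\cite{AAK,Glover}]\label{thm:aak}
For $\psi\in\mathcal R$ and $r\ge0$, there is $\chi\in\mathcal R$ with $\rank H_\chi\le r$ and $\sup_{\zeta\in\T}\norm{\psi(\zeta)-\chi(\zeta)}_\infty=\sigma_{r+1}(H_\psi)$. In particular, $\norm{H_\psi-H_\chi}_\infty\le\sigma_{r+1}(H_\psi)$.
\end{theorem}

Theorem~\ref{thm:aak} controls only the largest singular value of the error. The next lemma controls all of them.

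\begin{lemma}\label{lem:hankel}
Let $g_j\in\R^{a\times s}$ be the coefficients of a stable system with HSVs $\sigma_j$, and let $q=\min\{a,s\}$. For every $r$ there is a real stable system of order at most $r$, with coefficients $\widehat g_j$, such that the eigenvalues of $\sum_{j\ge0}(g_j-\widehat g_j)^\top(g_j-\widehat g_j)$ are weakly majorized by $(\sigma_{r+1}^2,\dots,\sigma_{r+q}^2)$.
\end{lemma}

\begin{proof}
Let $K=H_g^*H_g$, which has finite rank and eigenvalues $\sigma_j^2$. For a self-adjoint operator $X$, let $\ind X$ be the largest dimension of a subspace on which $X$ is negative definite. Fix $\varepsilon>0$ and put $\theta_i=\sigma_{r+i}^2+\varepsilon$.

\emph{Step 1: construction of a weight.}
We construct $W\in\mathcal R$ with $W\succeq\varepsilon I$ on $\T$, such that $\ind(T_W-K)\le r$ and the $i$th largest eigenvalue of $W(\zeta)$ is at most $\theta_i$ for all $i$ and $\zeta\in\T$.

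Put $\omega_0=\sigma_1^2+\varepsilon$. At stage $i\ge0$ we have:
\begin{itemize}
\item numbers $\omega_0\ge\omega_1\ge\dots\ge\omega_i\ge\varepsilon$ with $\omega_j\le\theta_j$ for $1\le j\le i$;
\item functions $P_1,\dots,P_i\in\mathcal R$ whose values on $\T$ are mutually orthogonal rank-one orthogonal projectors;
\item linearly independent functions $x_1,\dots,x_i\in H^2$.
\end{itemize}
With
\[
R_i=I-\sum_{j=1}^iP_j,\qquad W_i(\omega)=\sum_{j=1}^i\omega_jP_j+\omega R_i,\qquad X_i(\omega)=T_{W_i(\omega)}-K,
\]
we require that
\begin{equation}\label{eq:induction}
\ind X_i(\omega_i)\le r,\qquad R_ix_j=0,\qquad X_i(\omega_i)x_j=0\qquad(1\le j\le i).
\end{equation}
This holds for $i=0$, since $X_0(\omega_0)\succeq0$. If $i=s$, we stop and take $W=W_s(\omega_s)$.

Suppose that $i<s$. By \eqref{eq:induction}, $X_i(\omega)x_j=0$ for every $\omega$ and $j\le i$. Let $\omega_{i+1}$ be the smallest $\omega\in[\varepsilon,\omega_i]$ with $\ind X_i(\omega)\le r$. It exists because the condition $\ind X_i(\omega)>r$ is open.

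We claim that $\omega_{i+1}\le\theta_{i+1}$. This is clear if $\omega_i\le\theta_{i+1}$. Otherwise $W_i(\theta_{i+1})\succeq\theta_{i+1}I$, so $X_i(\theta_{i+1})\succeq\theta_{i+1}I-K$. The last operator is positive definite on a subspace of codimension $r+i$, because $\theta_{i+1}>\sigma_{r+i+1}^2$. Hence
\[
\ind X_i(\theta_{i+1})+\dim\ker X_i(\theta_{i+1})\le r+i .
\]
The kernel has dimension at least $i$. The index is therefore at most $r$, which proves the claim.

If $\omega_{i+1}=\varepsilon$, we stop and take $W=W_i(\varepsilon)$. Otherwise, put $X=X_i(\omega_{i+1})$. Then some $x\in\ker X$ satisfies $R_ix\ne0$. To see this, note that $X$ is a finite-rank perturbation of an operator $\succeq\varepsilon I$, so it is invertible on $(\ker X)^\perp$. If $R_ix=0$ for all $x\in\ker X$, then the self-adjoint operator $T_{R_i}$ vanishes on $\ker X$ and leaves $(\ker X)^\perp$ invariant. For small $\delta>0$, the operator $X_i(\omega_{i+1}-\delta)=X-\delta T_{R_i}$ then has the same index as $X$. This contradicts the minimality of $\omega_{i+1}$.

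Since $X$ commutes with conjugation of Fourier coefficients, we may take $x$ with real coefficients. Moreover, $x$ is rational. Indeed, $Kx$ has coefficients of the form $B^\top(\Phi^\top)^jv$ and is thus rational. If $W_i(\omega_{i+1})=w^*w$ is the spectral factorization, then $Xx=0$ gives $x=w^{-1}P_+((w^*)^{-1}Kx)$.

Put $x_{i+1}=x$, $y=R_ix$ and $P_{i+1}=yy^*/(y^*y)$. On $\T$, the function $P_{i+1}$ is rational and bounded, so it has no poles there. By continuity, each value $P_{i+1}(\zeta)$ is a rank-one orthogonal projector with range in $\ran R_i(\zeta)$. We have $R_{i+1}x_j=0$ for $j\le i+1$ and $X_{i+1}(\omega_{i+1})=X$. Also, $x_{i+1}$ is independent of $x_1,\dots,x_i$, because $R_ix_{i+1}\neq0$. Thus \eqref{eq:induction} holds at stage $i+1$. The construction ends after at most $s$ stages.

\emph{Step 2: weighted approximation.}
Let $W=w^*w$ be the spectral factorization. Multiplication by $w$ is a bijection of $H^2$, and
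\[
\langle(T_W-K)x,x\rangle=\norm{wx}^2-\norm{H_{gw^{-1}}(wx)}^2 .
\]
Hence $\ind(T_W-K)\le r$ implies $\sigma_{r+1}(H_{gw^{-1}})\le1$. Theorem~\ref{thm:aak} gives $\chi\in\mathcal R$ with $\rank H_\chi\le r$ and $\norm{gw^{-1}-\chi}_\infty\le1$ on $\T$. The error $f:=g-\chi w$ then satisfies $f^*f\preceq W$ on $\T$.

Let $\widehat g^\varepsilon_j$ be the coefficient of $\zeta^{-j-1}$ in $\chi w$. These coefficients are real. Their Hankel matrix has rank at most $r$, because $H_{\chi w}x=H_\chi(wx)$. By Bessel's inequality,
\[
N_\varepsilon:=\sum_{j\ge0}(g_j-\widehat g^\varepsilon_j)^\top(g_j-\widehat g^\varepsilon_j)\preceq\int_\T f^*f .
\]
At each point of $\T$, the matrix $f^*f$ has rank at most $q$, and its $i$th eigenvalue is at most $\theta_i$. The sum of the $k$ largest eigenvalues is a convex and monotone function of a Hermitian matrix. For $N_\varepsilon$, this sum is therefore at most $\sum_{i\le\min\{k,q\}}\theta_i$.

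\emph{Step 3: the limit $\varepsilon\to0$.}
The sequences $\widehat g^\varepsilon$ are bounded in $\ell^2$ for $\varepsilon\le1$. Along a subsequence, they converge termwise to some $\widehat g\in\ell^2$. All minors of order $r+1$ of the Hankel matrix of $\widehat g$ vanish, so $\widehat g$ comes from a real stable system of order at most $r$. The eigenvalue bounds pass to the limit for each partial sum over $j$, and hence hold for the full sum.
\end{proof}

\section{Proofs of the exact error formulas}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Write $\p=\mu_\pr+L_\pr\xi$ and $z=\Gobs^{-1/2}(\m-G\mu_\pr)$. Then $z=F\xi+w$ with independent standard Gaussian vectors $\xi$ and $w$. By \eqref{eq:root}, $E=(I-\Pi)F\Sigma^{1/2}$. Hence
\begin{equation}\label{eq:key}
I-E^\top E=\Sigma^{1/2}(I+F^\top\Pi F)\Sigma^{1/2}\succ0,
\end{equation}
and $e_1<1$.

(i) If $\hG=OV^\top$, then $\Gobs^{-1/2}\hG$ has range in $\ran\Pi$. As a function of $\p$, the approximate likelihood is thus proportional to
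\[
\exp\big(-\tfrac12\norm{\Pi\Gobs^{-1/2}\m-\Gobs^{-1/2}\hG\p}_2^2\big).
\]
So $\widehat\pi(\cdot|\m)$ depends only on $\Pi z$, or equivalently on $O^\top\Gobs^{-1}\m$. For $\hG_*$ we have $\Gobs^{-1/2}\hG_*=\Pi\Gobs^{-1/2}G$, and the expression above is the exact likelihood of $\Pi z$. Therefore $\widehat\pi(\cdot|\m)=\pi(\cdot|\Pi z)$, whatever the prior.

For any approximation $\nu(\cdot|\Pi z)$, the tower property gives
\[
\Ex\KL\big(\pi(\cdot|z)\,\|\,\nu(\cdot|\Pi z)\big)=\Ex\KL\big(\pi(\cdot|z)\,\|\,\pi(\cdot|\Pi z)\big)+\Ex\KL\big(\pi(\cdot|\Pi z)\,\|\,\nu(\cdot|\Pi z)\big).
\]
This proves the optimality of $\hG_*$. The first term on the right is the conditional mutual information $I(\p;z\,|\,\Pi z)$. The covariance of $\xi$ given $z$ is $\Sigma$, and given $\Pi z$ it is $\widehat\Sigma=(I+F^\top\Pi F)^{-1}$. This term therefore equals $\frac12\log\det(\widehat\Sigma\Sigma^{-1})$, and \eqref{eq:key} gives \eqref{eq:exact}.

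(ii) By \eqref{eq:key}, $\widehat\Sigma=\Sigma^{1/2}(I-E^\top E)^{-1}\Sigma^{1/2}$, which is the covariance formula. The conditional means of $\xi$ are $a=\Sigma F^\top z$ and $\widehat a=\widehat\Sigma F^\top\Pi z$. From $\widehat\Sigma^{-1}=\Sigma^{-1}-F^\top(I-\Pi)F$ we obtain
\[
\widehat\Sigma^{-1}(a-\widehat a)=F^\top(I-\Pi)(z-Fa).
\]
Since $z-Fa=\Gobs^{-1/2}(\m-G\mu_\pos)$, this is the formula for the mean. Finally, $\widehat a=\Ex[a\,|\,\Pi z]$, so the law of total covariance gives $\Cov(a-\widehat a)=\widehat\Sigma-\Sigma$. Hence $\Ex\norm{\Sigma^{-1/2}(a-\widehat a)}_2^2=\tr((I-E^\top E)^{-1}-I)$.

(iii) For the new prior we have $\Cov(z)\preceq I+FF^\top$. Let $z_1$ and $z_2$ be the coordinates of $z$ in orthonormal bases of $\ran\Pi$ and of its complement. Let $\mathsf h$ denote differential entropy. All entropies below are finite, because $z$ has a bounded density and finite second moments. As in (i), and because the noise in $z_2$ is independent of $(\p,z_1)$,
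\[
D(\hG_*)=I(\p;z_2\,|\,z_1)=\mathsf h(z_2|z_1)-\mathsf h(z_2|\p).
\]
For any matrix $T$ we have $\mathsf h(z_2|z_1)\le\mathsf h(z_2-Tz_1)$. Gaussian laws maximize entropy for a given covariance, so
\[
D(\hG_*)\le\tfrac12\log\det\Cov(z_2-Tz_1).
\]
Let $T$ be the regression matrix of $z_2$ on $z_1$ under the Gaussian prior. The right-hand side does not decrease if $\Cov(z)$ is replaced by $I+FF^\top$. It then equals $I(\p;z_2\,|\,z_1)$ for the Gaussian prior, which is \eqref{eq:exact}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blowup}]
Compute the divergence between the exact and the approximate joint laws of $(\xi,z)$ by conditioning first on $\xi$ and then on $z$. This gives
\begin{equation}\label{eq:chain}
\tfrac12\norm{F-\widehat F}_F^2=D(\hG)+\KL\big(\mathcal N(0,I+FF^\top)\,\|\,\mathcal N(0,I+\widehat F\widehat F^\top)\big).
\end{equation}
Replace $F$ and $\widehat F$ by $F/\eta$ and $\widehat F/\eta$, and put $\widehat P=\widehat F\widehat F^\dagger$. Then $(I+\eta^{-2}\widehat F\widehat F^\top)^{-1}=I-\widehat P+O(\eta^2)$. The last term of \eqref{eq:chain} is therefore $\frac12\eta^{-2}\norm{(I-\widehat P)F}_F^2+O(|\log\eta|)$. The claim follows from $\norm{F-\widehat F}_F^2=\norm{(I-\widehat P)F}_F^2+\norm{\widehat PF-\widehat F}_F^2$.
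\end{proof}

\begin{thebibliography}{99}
\bibitem{AAK} V.~M. Adamyan, D.~Z. Arov, and M.~G. Krein, Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem, \emph{Math. USSR-Sb.} 15 (1971), 31--73.
\bibitem{Antoulas} A.~C. Antoulas, \emph{Approximation of Large-Scale Dynamical Systems}, SIAM, 2005.
\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.
\bibitem{CMW} T.~Cui, Y.~M. Marzouk, and K.~E. Willcox, Data-driven model reduction for the Bayesian solution of inverse problems, \emph{Internat. J. Numer. Methods Engrg.} 102 (2015), 966--990.
\bibitem{Flath} H.~P. Flath, L.~C. Wilcox, V.~Ak\c{c}elik, J.~Hill, B.~van Bloemen Waanders, and O.~Ghattas, Fast algorithms for Bayesian uncertainty quantification in large-scale linear inverse problems based on low-rank partial Hessian approximations, \emph{SIAM J. Sci. Comput.} 33 (2011), 407--432.
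\bibitem{Giraldi} L.~Giraldi, O.~P. Le Ma\^itre, I.~Hoteit, and O.~M. Knio, Optimal projection of observations in a Bayesian setting, \emph{Comput. Statist. Data Anal.} 124 (2018), 252--276.
\bibitem{Glover} K.~Glover, All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds, \emph{Internat. J. Control} 39 (1984), 1115--1193.
\bibitem{GAB} S.~Gugercin, A.~C. Antoulas, and C.~Beattie, $\mathcal H_2$ model reduction for large-scale linear dynamical systems, \emph{SIAM J. Matrix Anal. Appl.} 30 (2008), 609--638.
\bibitem{HP} D.~Hinrichsen and A.~J. Pritchard, An improved error estimate for reduced-order models of discrete-time systems, \emph{IEEE Trans. Automat. Control} 35 (1990), 317--320.
\bibitem{KF} J.~K\"onig and M.~A. Freitag, Time-limited balanced truncation for data assimilation problems, arXiv:2212.07719.
\bibitem{KL} J.~K\"onig and H.~C. Lie, Posterior error bounds for prior-driven balancing in linear Gaussian inverse problems, arXiv preprint, January 2026.
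\bibitem{KQF} J.~K\"onig, E.~Qian, and M.~A. Freitag, Dimension and model reduction approaches for linear Bayesian inverse problems with rank-deficient prior covariances, arXiv:2506.23892.
\bibitem{LSU} H.~C. Lie, J.~Scheffels, and E.~Ullmann, Error bounds for approximate posteriors from likelihood-informed reduced-order models, arXiv:2606.00274.
\bibitem{PY94} V.~V. Peller and N.~J. Young, Superoptimal singular values and indices of matrix functions, \emph{Integral Equations Operator Theory} 20 (1994), 350--363.
\bibitem{PY96} V.~V. Peller and N.~J. Young, Superoptimal approximation by meromorphic functions, \emph{Math. Proc. Cambridge Philos. Soc.} 119 (1996), 497--511.
\bibitem{Qian} E.~Qian, J.~M. Tabeart, C.~Beattie, S.~Gugercin, J.~Jiang, P.~R. Kramer, and A.~Narayan, Model reduction of linear dynamical systems via balancing for Bayesian inference, \emph{J. Sci. Comput.} 91 (2022), 29.
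\bibitem{Spantini} A.~Spantini, A.~Solonen, T.~Cui, J.~Martin, L.~Tenorio, and Y.~Marzouk, Optimal low-rank approximations of Bayesian linear inverse problems, \emph{SIAM J. Sci. Comput.} 37 (2015), A2451--A2487.
\bibitem{Sprungk} B.~Sprungk, On the local Lipschitz stability of Bayesian inverse problems, \emph{Inverse Problems} 36 (2020), 055015.
\bibitem{Treil} S.~Treil, On superoptimal approximation by analytic and meromorphic matrix-valued functions, \emph{J. Funct. Anal.} 131 (1995), 386--414.
\bibitem{YiQian} W.~Yi and E.~Qian, Inference-oriented model reduction for nonlinear Bayesian smoothing problems, arXiv:2612.27456.
\bibitem{Youla} D.~C. Youla, On the factorization of rational matrices, \emph{IRE Trans. Inform. Theory} 7 (1961), 172--189.
\end{thebibliography}

\end{document}
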